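\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{How many plain complexities determine a prefix-free complexity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the prefix-free complexity of a string of length at most $n$ can be computed by asking adaptively for $\alpha(n)+O(\log\alpha(n))$ values of conditional plain complexity, where $\alpha$ is the inverse Ackermann function. For large $n$, every deterministic algorithm needs $\alpha(n)-2$ values in the worst case, even if an $O(1)$ error is allowed. In the other direction, two values of conditional prefix-free complexity are enough to compute the plain complexity of a given string with $O(1)$-precision.
\end{abstract}

\vspace{1cm}

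The two main versions of Kolmogorov complexity are related by Solovay's formulas~\cite{solovay}
\begin{align*}
K(x)&=C(x)+C(C(x))+O(C(C(C(x)))),\\
C(x)&=K(x)-K(K(x))+O(K(K(K(x)))).
\end{align*}
Here the \emph{plain} complexity $C(x)$ is the length of a shortest program for $x$, and the \emph{prefix-free} complexity $K(x)$ is the length of a shortest self-delimiting one; see~\cite{suv} for the definitions, including the conditional versions. Both error terms are unbounded. There are also relations with $O(1)$-precision, such as Levin's formula $C(x)=K(x|C(x))+O(1)$ and its generalization, the additivity theorem of Bauwens and Shen~\cite{additivity}:
\begin{equation*}
C(y,b)=K(y|n)+C(b|y,n)+O(1),\qquad\text{where } n=C(y,b).
\end{equation*}

This theorem was meant as a formula for the complexity of a pair, but one can read it backwards: two plain complexities determine the prefix-free complexity $K(y|n)$. The condition $n$, however, is not ours to choose. How many plain complexities are needed to get $K(y)$ itself? And how many prefix-free complexities are needed to get a plain one, if the answer may not be used as a condition?

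To make these questions precise, consider a deterministic algorithm that gets a string $x$ and makes \emph{$C$-queries}: it names a pair $(z,w)$ and is told the number $C(z|w)$. Queries may depend on earlier answers. There is no time bound, and the algorithm has to terminate only when the answers are true. We define $K$-queries in the same way. The optimal decompressors that define $C$ and $K$ are arbitrary but fixed.

The answer to the first question involves the Ackermann hierarchy. Let $A_0(n)=2^n$, let $A_{i+1}(n)$ be the result of $n$ successive applications of $A_i$ to $n$, and let $\alpha(n)$ be the least $i\ge1$ such that $A_i(i)>n$.

\begin{theorem}\label{main}
\textup{(a)} Some algorithm computes $K(x)$ exactly, for all $x$, with at most
\begin{equation*}
\alpha(|x|)+O(\log\alpha(|x|))
\end{equation*}
$C$-queries.

\textup{(b)} If an algorithm with $C$-queries computes $K(x)+O(1)$ for all $x$, then for every sufficiently large $n$ it makes at least $\alpha(n)-2$ queries on some string of length at most $n$.
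\end{theorem}

The second question has a different answer.

\begin{theorem}\label{two}
Some algorithm computes $C(x)+O(1)$, for all $x$, with two $K$-queries. A bounded number of $K$-queries is enough to compute $C(x)$ exactly.
\end{theorem}

The negative results known to us deal with particular queries. Solovay showed that his first formula cannot be continued by one more term of the same kind. Bauwens~\cite[Remark~5]{relating} showed that $K(K(x)|x,C(x))$ is unbounded, so the query $C(x)$ alone does not suffice, and asked whether $K(C(x)|x,K(x))$ is bounded. On the positive side, a theorem of Muchnik and Positselsky~\cite{mp}, recalled below, gives $O(\log n)$ queries in both directions for $n$-bit strings. Iterating Levin's formula gives $C(x)+O(1)$ after $O(\log^* n)$ $K$-queries. Note that the answers must be numbers for such small bounds to be possible. With yes/no questions to any oracle, $\log n-O(1)$ questions are needed for either complexity~\cite{beigel,cofc}.

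\medskip

Logarithms are binary, and $O(\log e)$ means $O(\log(|e|+2))$. We use the following standard facts~\cite{suv}, also with additional conditions: Levin's formula, the coding theorem, the chain rule
\begin{equation*}
K(x,y)=K(x)+K(y|x,K(x))+O(1),
\end{equation*}
and the inequalities $K(x)\le C(x)+K(C(x))+O(1)$ and $C(x,y)\le K(x)+|y|+O(1)$. Changing a number by $e$, in the object or in the condition, changes complexities by $O(\log e)$.

For an upper semicomputable integer function $f$ we write $f_t$ for its computable non-increasing approximation at time $t$. The list $L_n^v$ enumerates the set $\{z: C(z|v)\le n\}$, a string $z$ being appended at the first time $t\ge|z|$ when $C_t(z|v)\le n$. The sets $\{z: K(z)\le n\}$ are enumerated in the same way. Two simple observations will be used.

\begin{itemize}
\item \emph{One query provides random bits.} Knowing $x$, $v$ and $C(x|v)$, we can find a shortest plain program $p$ for $x$ given $v$. Every prefix $\rho$ of $p$ satisfies
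\begin{equation}\label{random}
K(\rho|v)\ge|\rho|-O(1),
\end{equation}
because $C(x|v)\le K(\rho|v)+|p|-|\rho|+O(1)$.

\item \emph{From $x$, $y$ and a number $\kappa=K(x,y)+O(1)$ we can compute $K(x)+O(1)$.} Search for $i\ge K(x)$ such that $i+K(y|x,i)\le\kappa+c$. For a large constant $c$ the value $i=K(x)$ qualifies. If $i=K(x)+e$ qualifies, then $\kappa\le K(x)+K(y|x,i)+O(\log e)\le\kappa+c-e+O(\log e)$, so $e=O(1)$.
\end{itemize}

We also need the result of Muchnik and Positselsky. For completeness we include a proof.

\begin{proposition}[\cite{mp}]\label{halting}
The halting problem can be decided with one $C$-query, and also with one $K$-query.
\end{proposition}

\begin{proof}
We consider $C$; the proof for $K$ is the same. Fix a large constant $h$. In a computable process, every string $w$ moves along the positions $z=0,1,2,\ldots$ The $i$th string to reach $z$ waits for one of two events. If $C(z|w)<h$ is discovered first, it moves to $z+1$. If the $i$th program halts first, it stops forever, and then $C(z|w)=O(\log h)<h$. Positions never reach $2^h$, so there is a largest position $z$ reached by infinitely many strings. For all but finitely many $i$, the $i$th string $w_i$ to reach this position never leaves it. For these $i$, the $i$th program halts if and only if $C(z|w_i)<h$.
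\end{proof}

So if a value of an upper semicomputable integer function is known to lie among $N$ given numbers, \emph{binary search} finds it with $\lceil\log N\rceil$ queries of either kind. In particular, an $O(1)$ error can be removed with $O(1)$ queries.

\medskip

Both upper bounds use the same prediction game, a discrete relative of the one-sided maximal inequality. We guess the complexities of objects as they arrive. When a guess turns out to be too large, we can afford to lower the complexities of the next $2^h$ objects ourselves, and so mistakes are rare.

Formally, we have a growing finite list $L$ and a store of \emph{tokens} with integer values. Both are initially empty. Each element comes with a default value. When it is appended, it removes from the store a token of the least value, if there is one. Its \emph{guess} is the minimum of the default value and the value of this token. Later the element may be declared, at most once, a \emph{mistake} of some value $\kappa$ smaller than its guess. When this happens, $2^h$ tokens of value $\kappa$ are put into the store.

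\begin{proposition}\label{tokens}
Assume that, for every moment and every $\kappa$, at most $W_\kappa$ of the elements already in the list become mistakes of value $\kappa$ afterwards. Then there are at most $2^{-h}|L|+\sum_\kappa W_\kappa$ mistakes.
\end{proposition}

\begin{proof}
Consider the last moment when the store has no token of value $\kappa$. Elements appended later have guesses at most $\kappa$, so at most $W_\kappa$ mistakes of value $\kappa$ happen after this moment. Hence at most $2^hW_\kappa$ tokens of value $\kappa$ remain in the end. At most $|L|$ tokens were removed, and each mistake produced $2^h$ tokens.
\end{proof}

The first application says that, for strings near the end of the enumeration, plain complexity determines prefix-free complexity.

\begin{proposition}\label{late}
There are a constant $h$ and an algorithm that, given $z$, $v$ and $n=C(z|v)$, computes $\kappa=K(z|v)$ with $O(1)$-precision, provided that $z$ is among the last $2^{n-K(\kappa|n,v)-h}$ elements of $L_n^v$.
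\end{proposition}

\begin{proof}
We omit the condition $v$. Play the game on every list $L_n$, with a separate store for each list. A string $z$ appended at time $t$ has default value $K_t(z)$. It is declared a mistake of value $\kappa$ as soon as, at some time $t$, we have $C_t(z)=n$, the number $\kappa=K_t(z)$ is smaller than its guess, and $z$ is among the last $2^{n-K_t(\kappa|n)-h}$ elements of the current list. The algorithm outputs the guess $g$ of $z$ in $L_{C(z)}$.

Proposition~\ref{tokens} applies with $W_\kappa=2^{n-K(\kappa|n)-h}$, so $L_n$ has fewer than $2^{n+2-h}$ mistakes. They can be enumerated, and therefore have plain complexity at most $n-h+O(\log h)$. Fix $h$ so that this is less than $n$. Then $z$ is never a mistake in $L_{C(z)}$. Under our assumption on the position of $z$, this implies $g\le K(z)$.

On the other hand, a pair $(z,\kappa)$ causes at most one mistake in all lists together. Indeed, after that mistake $z$ can become a mistake only in a list with a smaller index, which it enters later and with a guess at most $\kappa$. So the sum of $2^{-\kappa}$ over all tokens is at most $2^{h}\sum_z 2^{1-K(z)}\le 2^{h+1}$. By the coding theorem, a string that takes a token of value $\kappa$ has prefix-free complexity at most $\kappa+O(1)$. Hence $K(z)\le g+O(1)$.
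\end{proof}

Proposition~\ref{halting} extracts one bit from a query. The next statement develops its idea to extract an unbounded number of bits. For this we have to know a value of some semicomputable function, and this value has to be complex given the argument.

\begin{proposition}\label{read}
Let $f(w)$ and $s(w,j)$ be upper semicomputable functions with natural values, and let $s(w,j)\le d(w)$ for a computable function $d\ge1$. There are a constant $c$ and an algorithm with three $C$-queries that, given $x$, $w$ and $j=f(w)$, computes $s(w,j)$, provided that the number $u=C(j|w)$ satisfies
\begin{equation*}
u\ge c\,d(w)\qquad\text{and}\qquad C(x|w,j,u)\ge 2^u.
\end{equation*}
\end{proposition}

\begin{proof}
We try to make some complexity equal to $h\,s(w,j)+O(1)$, for a large constant $h$. The attempt fails if this complexity turns out to be too small. So we make many attempts, arrange that few of them fail, and use $x$ to choose one at random.

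Let $c=2h$, $d=d(w)$, $B=2^{hd}$ and $R=hB$. Then $B\le2^{u-h}$ and $R\le2^u$. The first query gives $u$. The second gives an $R$-bit string $\rho$ that satisfies~\eqref{random} for $v=(w,j,u)$.

The following process is computable from $w,u,h$. \emph{Session} $j'$ consists of the times $t$ when $f_t(w)=j'$ and $C_t(j'|w)\le u$. There are fewer than $2^{u+1}$ sessions. They follow one another, and the last one, session $j$, never ends. A \emph{channel} is a tuple $\gamma=(w,u,h,i)$, where $i=1,2,\ldots$ At each moment it has a \emph{type} $\tau$ and \emph{capacity} $2^{h\tau}$. Initially all channels are free and have type $0$.

At the start of session $j'$ we take free channels, those of the highest type first, until their total capacity is $2^R$. We distribute all $R$-bit strings among them according to their capacities. A channel $\gamma$ taken with type $\tau$ \emph{fails} if
\begin{equation*}
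C_t(\tau|\gamma)<h\,s_t(w,j')
\end{equation*}
at some time $t$ of the session (we assume $s_t\le d$). It then becomes free, with type $\tau+1$. A channel that does not fail is never taken again. Each channel fails fewer than $B$ times, so capacities are powers of two not exceeding $2^R$, and the total $2^R$ is indeed reached exactly.

Let $\Phi$ be the number of pairs $(j',\rho')$ such that the channel of $\rho'$ fails in session $j'$. Failures create free channels of total capacity $2^h\Phi$. All sessions together take capacity at most $2^{u+1+R}$. Channels of type $\tau\ge1$ are created only in sessions that take a channel of type $\tau-1$, and such a session has first taken all free channels of type $\tau$. So the free channels of type $\tau$ always have total capacity at most $2^{R+h}$. Therefore
\begin{equation*}
2^h\Phi\le2^{u+1+R}+B\,2^{R+h}\le2^{u+R+2},
\end{equation*}
and each of these pairs satisfies $K(j',\rho'|w,u)\le u+R-h+O(\log h)$. But $K(j|w,u)=u+O(1)$ by Levin's formula, so the chain rule and~\eqref{random} give $K(j,\rho|w,u)\ge u+R-O(1)$. Thus, for large $h$, the channel $\gamma$ of $\rho$ does not fail in session $j$. If $\tau$ is its type and $s=s(w,j)$, we get $C(\tau|\gamma)\ge hs$.

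To bound this complexity from above, enumerate the types with which $\gamma$ is in use at a time when the value $s_t(w,j')$ for the current session $j'$ is at most $s$. Our $\tau$ is among them. Each type $\tau'$ on this list, except the last, has led to a failure, so $C(\tau'|\gamma)<hs$. Hence the list has at most $2^{hs}$ elements. An index written with exactly $hs$ bits determines both $s$ and $\tau$, given $\gamma$. So $C(\tau|\gamma)\le hs+O(1)$, and the constant does not depend on $h$, which is a part of $\gamma$. For large $h$ the third query therefore gives $s=\lfloor C(\tau|\gamma)/h\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{main}(a)}]
The idea comes from the additivity theorem. For random $b$ it suggests that $C(y,b)-|b|$ is about $K(y|n)$. If the length of $b$ is also random, in a range $[0,N)$ with $N$ at least of the order of $K(y)$, then $n$ should reveal nothing but $N$. So one query reduces the problem for $y$ to the problem for a simpler number $N$, and each repetition uses the next level of the Ackermann hierarchy. The difficulty is that our random bits come from $x$ and may depend on the complexities we are looking for. We show that this causes a large error only when Proposition~\ref{read} is available to correct it.

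Ask for $k=C(x)$. We may assume that $k$ is large, since finitely many strings can be handled by a table. Ask also for $C(x|k)$ and find a shortest program $p$ for $x$ given $k$. Its length is $k+O(1)$.

\emph{Step 1: an approximation.} Let $M=\lfloor\sqrt k\rfloor$ and $a=\alpha(M)\le\alpha(|x|)$. We define numbers $N_a,\ldots,N_0$ such that $N_i\le M<A_i(N_i)$. (Such hierarchies are familiar from unbounded search~\cite{reingold}.) Put $N_a=a$, and let $N_{i-1}$ be the last term of the sequence $N_i$, $A_{i-1}(N_i)$, $A_{i-1}(A_{i-1}(N_i)),\ldots$ that does not exceed $M$. It is reached in fewer than $N_i$ steps. Finally put $N_{-1}=k$, and note that $k<4^{N_0}$. For the tuples $y_i=(N_a,\ldots,N_i)$ we thus have
\begin{equation*}
K(y_{i-1}|y_i)=O(N_i)\qquad(0\le i\le a).
\end{equation*}
Let $J_i=K(y_i)$ and $J=J_a+\dots+J_{-1}$. The sum $J$ is an upper semicomputable function of $k$. Knowing $k$ and $J$, we find all $J_i$ by waiting until their approximations add up to $J$. Let $u=C(J|k)$.

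Put $\ell_i=\lceil\log N_i\rceil$. Read the first $\ell_i$ bits of $p$ as a number, and let $b_i$ consist of that many following bits of $p$. We claim that
\begin{equation}\label{step}
C(y_{i-1},b_i|y_i,J_i)-|b_i|=J_{i-1}-J_i+O(u+\log a).
\end{equation}
Write $v=(y_i,J_i)$, $y=y_{i-1}$, $b=b_i$, $\ell=\ell_i$, $n=C(y,b|v)$ and $\sigma=K(y|v)$. By the chain rule, $\sigma=J_{i-1}-J_i+O(1)$. The inequality $n\le\sigma+|b|+O(1)$ gives one half of~\eqref{step}. It also gives $n=O(2^\ell)$, so $K(n|v)\le\ell+O(1)$ and
\begin{equation*}
\sigma+K(b|v,y,\sigma)=K(y,b|v)+O(1)\le n+\ell+O(1).
\end{equation*}
The triple $(v,y,\sigma)$ has complexity $O(u+\log a)$ given $k$. Together with $b$ it determines a prefix of $p$ of length $\ell+|b|$. By~\eqref{random} we get $K(b|v,y,\sigma)\ge\ell+|b|-O(u+\log a)$, and the other half follows.

Now put $j_a=0$ and use $a+1$ queries to compute
\begin{equation*}
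j_{i-1}=j_i+C(y_{i-1},b_i|y_i,j_i)-|b_i|\qquad(i=a,\ldots,0).
\end{equation*}
Let $e=\max_i|j_i-J_i|$. The initial error is $O(\log a)$, and by~\eqref{step} each query adds $O(u+\log a+\log e)$ to it. Hence $e=O(a(u+\log a))$, and the sum $J'=j_a+\dots+j_{-1}$ satisfies $|J'-J|\le a^3(u+1)$.

\emph{Step 2: finding $K(k)$.} Ask for $u'=C(J'|k)$. Since $u\le u'+O(\log a+\log u)$, we have $u+1\le a(u'+1)$. So $|J'-J|\le2^r$, where $r$ is the least integer with $2^r\ge a^4(u'+1)$. If $u'\le a$, binary search finds $J$ with $O(\log a)$ queries.

Otherwise $r=O(\log u')$. Find $j=\lfloor J/2^r\rfloor$ with $O(1)$ queries. We apply Proposition~\ref{read} to
\begin{equation*}
w=(k,r,d),\qquad f(w)=\lfloor J/2^r\rfloor,\qquad s(w,j)=\lfloor d\,(J/2^r-j)\rfloor\ \text{ truncated to }[0,d].
\end{equation*}
Let $c$ be the constant for these functions, and choose $d=\lfloor u'/(2c)\rfloor$. The number $J'$ is determined by $j$ and $O(r)$ further bits, so $C(j|w)\ge u'-O(\log u')\ge cd$. The second assumption of the proposition also holds: $2^{C(j|w)}=O(J)=O(\log^2k)$, while a condition of complexity $O(\log k)$ leaves $x$ with complexity $k-O(\log k)$. So we learn $J$ with error at most $2^r/d=O(a^4)$, and again $O(\log a)$ queries find it exactly.

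In both cases we obtain $J_{-1}=K(k)+O(1)$, and then $K(k)$ itself.

\emph{Step 3: finding $K(x)$.} From now on let $j=K(k)$ and $v=(k,j)$. It is enough to find a string $z$ that determines $x$, together with $K(z|v)+O(1)$. Indeed, then we know $K(x,k,z)=j+K(z|v)+O(1)$. The second observation above gives $K(x)+O(1)$, and binary search gives $K(x)$.

Ask for $k'=C(x|v)$, and let $\Delta=k-k'\ge-O(1)$. We have $K(x|v)=k'+O(\log\Delta)$. So if $\Delta$ is below a large constant, we take $z=x$.

Otherwise let $w=(k,k')$ and $f(w)=K(k)$. We can describe $x$ by self-delimiting codes for $\Delta$ and for a program that maps $w$ to $j$, followed by a $k'$-bit program that maps $v$ to $x$. Hence $k\le k'+2C(j|w)+O(\log\Delta)$, and $C(j|w)\ge\Delta/3$. Let $m=\lceil\frac12\log\Delta\rceil$, and consider the sum
\begin{equation*}
\sum_{n=k'-m}^{k'+3m}\left\lfloor |L_n^v|/2^{n-m}\right\rfloor.
\end{equation*}
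It is a lower semicomputable function of $(w,j)$, bounded by $d=(4m+1)2^{m+1}=o(\Delta)$. Apply Proposition~\ref{read} with $s(w,j)$ equal to $d$ minus this sum; the second assumption is checked as in Step~2. We learn the sum, and can therefore find the time $T$ when it reaches its final value.

Let $z$ be the pair $(x,1^T)$, encoded by a string longer than $T$, and ask for $n=C(z|v)$. Clearly $n\ge k'-O(1)$. Given $v$, the string $z$ is described by a self-delimiting code for the sum followed by a $k'$-bit program for $x$, so $n\le k'+2\log d+O(1)$. Thus $k'-m\le n\le k'+3m$. Fewer than $2^{n-m}$ strings enter $L_n^v$ after time $T$, and $z$ is one of them. Moreover, $K(n|v)=O(m)$, so the number $\kappa=K(z|v)$ equals $n+O(m)$, and $K(\kappa|n,v)=O(\log m)$. Since $m$ is large, Proposition~\ref{late} gives $\kappa$ with $O(1)$-precision.

In total we have made $a+O(\log a)$ queries.
\end{proof}

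One might hope that a cleverer query could pass several levels of the hierarchy at once. Let us show that this is impossible. As in the game proof of G\'acs' theorem on the complexity of complexity~\cite{cofc}, we keep lowering $K(x)$, which forces the answers to the queries to decrease as well. We do it by concentrating a probability distribution on a tree. The point is that each query can follow this concentration at only one height of the tree.

\begin{proof}[Proof of Theorem~\textup{\ref{main}(b)}]
Let $n$ be large, $a=\alpha(n)-2$ and $\delta=a^2$. Assume that on all strings of length at most $n$ the algorithm makes fewer than $a$ queries and has error at most $\delta$. Adding dummy queries, we may assume that it makes exactly $q=a-1$ of them.

\emph{The tree.} Every node $v$ is an interval of integers with left end $l_v$. A node of height $0$ has the form $[l,2l)$. A node of height $i+1$ with left end $l$ is the union of $2^{4l}$ consecutive nodes of height $i$, its children. The root has height $a$ and left end $4^\delta$. We attach all strings of length $l$ to the leaf $[l,2l)$. Let $X_v$ be the set of strings attached below $v$, and let $X$ be this set for the root.

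Put $E(l)=2^{4l}$. If $[l,l')$ is a node of height $i$, then $E(l')\le A_i(E(l))$, by induction on $i$. So the lengths of the strings in $X$ are at most
\begin{equation*}
A_a(E(4^\delta))\le A_a(A_a(a+1))\le A_{a+1}(a+1)\le n.
\end{equation*}

Call a time $t$ \emph{good} if, on every $x\in X$, the algorithm with answers taken from $C_t$ stops within $t$ steps, after $q$ queries, with an output at distance at most $\delta$ from $K_t(x)$. All large $t$ are good, and from now on we look only at good times. A string is \emph{$i$-stable} during a time interval if its first $i$ answers do not change. Its next query is then fixed, and the answer to it can only decrease.

We describe a process that is computable given $a$. It consists of $2^{O(a\log a)}$ steps (the thinnings and rounds defined below). Hence everything constructed up to a given step has a self-delimiting description of $O(a\log a)=o(\delta)$ bits. The process maintains a rational probability distribution $\mu$ on $X$. Initially $\mu$ chooses a uniformly random child at each node, and then a uniformly random string at the leaf. Strings of measure zero are ignored.

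\emph{Thinning at height $m\ge1$.} For every node $v$ of height $m$ and every child $v'$ of $v$, we multiply $\mu$ on $X_{v'}$ by a factor in $[0,F]$, where $F=2^{4\delta}$. We require that $\mu(X_v)$ does not change, and that $\mu(Y\cap X_v)$ does not change for any set $Y$ in a given family of \emph{protected} sets. Each $X_v$ will meet fewer than $2^{2l_v}$ protected sets.

For each $v$ these are at most $2^{2l_v}$ linear equations, and they hold when all factors equal $1$. As in~\cite{beck}, choose a vertex of the polytope of solutions. Then at most $2^{2l_v}$ factors differ from both $0$ and $F$. The share of a child in the measure of $v$ is initially $2^{-4l_v}$, and only thinnings at height $m$ affect it. Since $F^{2^\delta}\le2^{l_v}$, it never exceeds $2^{-3l_v}$. So, after the thinning, the strings whose factor was not $F$ have measure at most $2^{-\delta}$.

Put $\varepsilon_i=a^{4(q-i)}2^{1-\delta}$. By downward induction on $i$, for $0\le i\le q$ and every set $P$ of at most $i$ heights, we construct a procedure $\Pi(i,P)$ with the following property:
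\begin{quote}
it makes thinnings only at heights outside $P$, and the strings that are $i$-stable during its run have measure at most $\varepsilon_i$ when it ends.
\end{quote}
For $i=0$ this is a contradiction, because all strings are $0$-stable and $\varepsilon_0<1$.

\emph{The case $i=q$.} Let $t$ be the current time. The set $G=\{x: K_t(x)\le-\log\mu(x)-\delta\}$ has measure at most $2^{-\delta}$. Protect it, and make a thinning at some height in $\{1,\ldots,a\}\setminus P$; such a height exists since $q<a$. The new distribution $\mu'$ has complexity $o(\delta)$, so we can wait for a time $t'$ when $K_{t'}(x)\le-\log\mu'(x)+\delta$ for all $x$. If $x\notin G$ and the factor of $x$ was $F$, then $K_{t'}(x)<K_t(x)-2\delta$. The output for $x$ has then changed, so $x$ is not $q$-stable. The other strings have measure at most $2^{1-\delta}=\varepsilon_q$.

\emph{The case $i<q$.} The procedure makes $(a+1)\delta$ rounds. At the start of a round, let $S$ be the set of strings that have been $i$-stable since the procedure began. For $x\in S$ let $Q(x)$ be its query number $i+1$. For each such query $y=(z,w)$ define its \emph{weight} $\nu(y)=\mu\{x\in S:Q(x)=y\}$, and let $j(y)=\lfloor-\log\nu(y)\rfloor$. These numbers are fixed for the whole round. The queries with the same $w$ and the same $j$ form a \emph{cell}. A cell has \emph{rank} $h$ if its cardinality lies in $[2^h,2^{h+1})$.

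Define the \emph{height} of $x\in S$ as the least height of a node $v$ such that $x\in X_v$ and $l_v\le j(Q(x))$, or as $a$ if there is no such node. We select a subset $Z\subseteq S$ in four steps.
\begin{itemize}
\item Discard the strings with $j(Q(x))\ge2|x|$. Each of them has measure at most $2^{-2|x|}$, so we lose at most $2^{-\delta}$.
\item Among the remaining strings keep only those of one height $m\in\{0,\ldots,a\}$, chosen to maximize their measure.
\item Discard a cell, with its strings, if the strings kept so far carry less than a $2^{-\delta}$ fraction of its weight. We lose at most $2^{-\delta}$.
\item Discard a cell if $j>j_0+\delta$, where $j_0$ is the least $j$ among all cells (discarded or not) with the same $w$ and the same rank $h$. For given $w$ and $h$ these cells weigh at most $2^{h+1-j_0-\delta}$ together, while the cell with $j=j_0$ weighs more than $2^{h-j_0-1}$. So we lose at most $4\cdot2^{-\delta}$.
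\end{itemize}
Thus $\mu(Z)\ge\mu(S)/(a+1)-6\cdot2^{-\delta}$.

Let $(z,w)$ belong to a remaining cell of rank $h$. Given $w$, we can describe $z$ by $a$, the number of the current step, the difference $j-j_0$, and an $(h+1)$-bit index in the cell, whose length determines $h$. So $C(z|w)\le h+\delta$. Wait until all these inequalities hold for $C_t$. Then protect $S\setminus Z$ and call $\Pi(i+1,P\cup\{m\})$ exactly $3\delta+1$ times. After each call, protect the set of strings that were $(i+1)$-stable during that call. This completes the round.

We add one rule: during the round, thinnings at heights below $m$ also protect all the sets $Z_y=\{x\in Z:Q(x)=y\}$. If $v$ has height below $m$ and $X_v$ meets $Z_y$, then $j(y)<l_v$, and there are fewer than $2^{l_v}$ such $y$. At most $a$ rounds are in progress at once, and there are at most $2^\delta$ other protected sets. So $X_v$ meets fewer than $2^{2l_v}$ protected sets, as promised.

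Now fix a cell. Its strings in $Z$ all lie below one node of height $m$: the root if $m=a$, and otherwise the node that contains the number $j$ (here we use $j<2|x|$). So thinnings at heights above $m$ multiply their measures by a common factor. Thinnings at heights below $m$ preserve all $\mu(Z_y)$, and there are no thinnings at height $m$. Therefore \emph{within a cell the numbers $\mu(Z_y)$ keep their proportions throughout the round}.

Call a query $(z,w)$ in a remaining cell of rank $h$ \emph{cheap} if $C(z|w)<h-2\delta$. The cell has fewer than $2^{h-2\delta}$ cheap queries, so they carry at most a $2^{1-2\delta}$ fraction of its weight. By the third selection step, they account for at most a $2^{1-\delta}$ fraction of the sum of $\mu(Z_y)$ over the cell. This is true at the start of the round, and hence also at its end. So at the end of the round the strings of $Z$ with cheap queries have measure at most $2^{1-\delta}$.

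Suppose that $x\in Z$ is $i$-stable during the round, but is not $(i+1)$-stable during any of the calls. Then the answer to $Q(x)$ has decreased at least $3\delta+1$ times, starting from at most $h+\delta$, so $Q(x)$ is cheap. Hence, if the $i$-stable strings have measure $\sigma$ before the round, their measure after it is at most
\begin{equation*}
\Bigl(1-\frac1{a+1}\Bigr)\sigma+6\cdot2^{-\delta}+(3\delta+1)\varepsilon_{i+1}+2^{1-\delta}
\le\Bigl(1-\frac1{a+1}\Bigr)\sigma+(3\delta+5)\varepsilon_{i+1}.
\end{equation*}
After $(a+1)\delta$ rounds it is at most $2^{-\delta}+(a+1)(3\delta+5)\varepsilon_{i+1}\le a^4\varepsilon_{i+1}=\varepsilon_i$, as required.
\end{proof}

It remains to consider the opposite direction. No hierarchy is needed here. The first query shows that only a small group of strings has to be watched at any moment, and the second query rules out a mistake in the prediction game.

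\begin{proof}[Proof of Theorem~\textup{\ref{two}}]
By Proposition~\ref{halting}, it is enough to prove the first statement. For $a\ge K(x)$, let $r(x,a)$ be the integer part of the logarithm of the ordinal number of $x$ in the enumeration of $\{z:K(z)\le a\}$, counting from $1$. Our two queries are
\begin{equation*}
a=K(x)\qquad\text{and}\qquad b=K(x,a|r),\quad\text{where } r=r(x,a).
\end{equation*}

First we show that
\begin{equation}\label{rank}
|a-r-K(r)|\le c
\end{equation}
for some constant $c$. Sort all strings by prefix-free complexity, and let $a_i$ be the complexity of the string number $2^i$. This sequence is upper semicomputable, and $\sum_i2^{i-1-a_i}\le1$. Hence $K(r)\le a_r-r+O(1)\le a-r+O(1)$. Conversely, let $K(r)=a-r-e$ with $e>0$. A shortest self-delimiting program for $r$, a code for $e$, and the last $r$ bits of the ordinal number form a self-delimiting description of $x$. Its length is $a-e+O(\log e)$, so $e=O(1)$.

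Let $u=b-r$. Then
\begin{equation*}
r-O(1)\le C(x)\le r+u+O(\log u).
\end{equation*}
Indeed, if $C(x)=r-e$ with $e>0$, then $a\le r-e+K(r)+O(\log e)$, and~\eqref{rank} gives $e=O(1)$. For the upper bound, write a self-delimiting code for $u$ before the $b$-bit program, whose length then determines $r$. Fix a large constant $h$. If $u<2h$, we output $r$. Otherwise we know that $C(x)\in[r-u,r+2u]$.

We now play the prediction game on lists $\Lambda_{r,b}$, one for each pair $(r,b)$ with $u=b-r\ge2h$, each with its own store. At time $t$, for every string $x$ with $|x|\le t$, compute the current values $a=K_t(x)$, $r=r(x,a)$ and $b=K_t(x,a|r)$. If $b-r\ge2h$ and $|a-r-K_t(r)|\le c$, call the pair $(x,a)$ \emph{active} in $\Lambda_{r,b}$. It is appended to this list when it first becomes active there, with default value $C_t(x)$. An active element is declared a mistake of value $\kappa=C_t(x)$ as soon as $\kappa$ is smaller than its guess and lies in $[r-u,r+2u]$. By~\eqref{rank}, for the true values $a,r,b$ the pair $(x,a)$ is active from some time on. We output its guess $g$.

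The times when an element is active form an interval, and at any time a list has at most $(2c+1)2^r$ active elements. By Proposition~\ref{tokens}, the number $m_{r,b}$ of mistakes in $\Lambda_{r,b}$ is at most $2^{-h}|\Lambda_{r,b}|+(3u+1)(2c+1)2^r$. For each $r$ we have $\sum_b2^{-b}|\Lambda_{r,b}|\le2$, so
\begin{equation*}
\sum_b2^{-b}m_{r,b}\le2^{1-h}+(2c+1)\sum_{u\ge2h}(3u+1)2^{-u}=O(2^{-h}).
\end{equation*}
By the coding theorem, a mistake $(x,a)$ in $\Lambda_{r,b}$ satisfies $K(x,a|r)\le b-h+O(\log h)$, which is less than $b$ for large $h$. So for the true values our pair is never a mistake, and $g\le C(x)$.

Finally, a string is active in at most one list at a time, and with only one value of $a$. After it causes a mistake of value $\kappa$, all its later guesses are at most $\kappa$. So each string causes at most one mistake of value $\kappa$, and fewer than $2^{h+\kappa+1}$ tokens of this value are issued in all stores together. The strings that take them can be enumerated, so they have plain complexity at most $\kappa+O(1)$. Hence $C(x)\le g+O(1)$.
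\end{proof}

Let us state what the two theorems say about the formulas we started with.

\begin{itemize}
\item No fixed finite expression built from $x$, computable functions and $C(\cdot|\cdot)$ equals $K(x)+O(1)$, since it could be evaluated with a bounded number of queries. In particular, Solovay's first formula cannot be made exact by finitely many plain correction terms, however their arguments and conditions are nested.
\item The number $C(y,b)$, which occurs on both sides of the additivity theorem, can be found with $O(1)$-precision from the pair $(y,b)$ and two prefix-free complexities, with no circularity.
\item The quantity $K(C(x)|x,K(x))$ considered in~\cite{relating} becomes bounded when one more number, $K(x,K(x)|r)$ with $r=r(x,K(x))$, is added to the condition.
\end{itemize}

\begin{remark}
The proof of the lower bound tolerates an error of $\alpha(|x|)$, so for this range of errors the number of queries is still $(1+o(1))\alpha(n)$. We do not know whether the term $O(\log\alpha(n))$ in the upper bound is needed. Our algorithms use conditional queries and may run forever on false answers. We make no claim about upper bounds for algorithms that must always terminate, or about whether one query could replace the two in Theorem~\textup{\ref{two}}.
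\end{remark}

\begin{thebibliography}{9}

\bibitem{relating}
B.~Bauwens, Relating and contrasting plain and prefix Kolmogorov complexity, \emph{Theory of Computing Systems} 58 (2016); arXiv:1311.2092.

\bibitem{additivity}
B.~Bauwens, A.~Shen, An additivity theorem for plain Kolmogorov complexity, \emph{Theory of Computing Systems} 52 (2013); arXiv:1111.4372.

\bibitem{cofc}
B.~Bauwens, A.~Shen, Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity, \emph{Journal of Symbolic Logic} 79 (2014); arXiv:1202.6668.

\bibitem{beck}
J.~Beck, T.~Fiala, ``Integer-making'' theorems, \emph{Discrete Applied Mathematics} 3 (1981), 1--8.

\bibitem{beigel}
R.~Beigel, H.~Buhrman, P.~Fejer, L.~Fortnow, P.~Grabowski, L.~Longpr\'e, A.~Muchnik, F.~Stephan, L.~Torenvliet, Enumerations of the Kolmogorov function, \emph{Journal of Symbolic Logic} 71 (2006), 501--528.

\bibitem{mp}
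An.~A.~Muchnik, S.~Ye.~Positselsky, Kolmogorov entropy in the context of computability theory, \emph{Theoretical Computer Science} 271 (2002), 15--35.

\bibitem{reingold}
E.~M.~Reingold, X.~Shen, More nearly optimal algorithms for unbounded searching, Part I: The finite case, \emph{SIAM Journal on Computing} 20 (1991).

\bibitem{suv}
A.~Shen, V.~A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{solovay}
R.~M.~Solovay, Draft of a paper (or series of papers) on Chaitin's work, unpublished manuscript, 1975.

\end{thebibliography}

\end{document}
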